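# Estimation and inference for the indirect effect through a gene set in a sparse network

Claude

*Autonomous unpublished manuscript*

## Abstract

High-dimensional mediation methods rely on sparsity, and in genomics they are applied to one gene set at a time. However, a subset of a sparse gene network need not be sparse. We determine how accurately the indirect effect through a large gene set can be estimated from $n$ samples when only the whole Gaussian network of $p$ genes is sparse. Suppose that neighborhoods of radius $k$ grow like $d^k$ and that the condition number is at most $\kappa$, and let $\theta=(\kappa^{1/2}-1)/(\kappa^{1/2}+1)$. If only the genes in the set are used, the minimax rate is $n^{-1/2}+(n^{-1}\log p)^{\zeta}$, where $\zeta=\log\theta^{-2}/\log(d\theta^{-2})$. Root-$n$ inference is therefore possible exactly when $d\theta^2<1$. If all genes are used, the minimax rate is $n^{-1/2}+d^2n^{-1}\log p$. Polynomial-time estimators attain both rates without knowledge of $d$. The genes outside the set do not enter the estimand, yet they can make the difference between inconsistency and a valid root-$n$ confidence interval.

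## 1 Introduction

A common goal in genomics is to find the biological pathways through which an exposure acts on a phenotype. Each candidate pathway is represented by a gene set, and the quantity of interest is the indirect effect through that set. Classical regression does not apply when the set has more genes than there are samples.

Zhou, Wang and Zhao (2019) developed a debiased estimator of the indirect effect for high-dimensional mediators. They assumed a sparse outcome regression and placed conditions on a precision matrix, which they motivated by the sparsity of gene networks. Guo et al. (2023) and Lin et al. (2023) proposed other procedures, which also need a sparse outcome regression. For sparse Gaussian networks, Ren et al. (2015) found the optimal rate for parameters that condition on all the remaining variables.

Zhou et al. (2019) applied their method separately to 4,436 gene sets, 420 of which exceeded the sample size. Each such fit leaves out most of the network. The omitted genes create new dependencies among the retained ones, so the regressions within a set can be dense even if every gene has only a few neighbors. This raises a question that seems not to have been studied. Does sparsity of the network suffice for inference on the indirect effect through a gene set?

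We first consider set-only analysis, which uses the exposure, the outcome and the genes in the set. We find the minimax rate and show that root-$n$ inference has a sharp threshold. The threshold is crossed at moderate values, for example by networks with eight neighbors per gene and condition number nine. Beyond it, any set-only test that reliably detects a single mediator has worst-case type I error tending to one.

We then consider whole-network analysis, which also uses the genes outside the set. We give an estimator that is asymptotically normal for degrees up to nearly $n^{1/4}$, whatever the fixed condition number, and we prove that its rate is optimal. When no gene is left out, degrees up to nearly $n^{1/2}$ are allowed. The effect through part of a network is thus strictly harder to estimate than the effect through all of it.

## 2 Proposed methods

### 2.1 Mediation model and notation

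For $i=1,\dots,n$, let $S_i$ be a scalar exposure, $Y_i$ an outcome and $G_i$ a vector of $p$ gene expression levels. The vectors $Z_i=(S_i,Y_i,G_i^\top)^\top$ are independent $N(0,\Sigma)$, with coordinates indexed by $\{S,Y,1,\dots,p\}$. Let $K=\Sigma^{-1}$. The *network* is the graph that joins $v\ne w$ when $K_{vw}\neq0$. We omit the index $i$ for a generic observation.

For a nonempty gene set $A\subseteq\{1,\dots,p\}$, the population regressions
$$
Y=G_A^\top\alpha_{0A}+S\alpha_{1A}+\epsilon_{1A},\qquad G_A=\gamma_AS+E_A
$$
define the indirect effect $\beta_A=\gamma_A^\top\alpha_{0A}$. This is the target of the gene set analysis of Zhou et al. (2019). It is a natural indirect effect under their no-confounding assumptions, applied to $A$. Those assumptions do not restrict $\Sigma$, because every Gaussian law can be generated in the order $S,G_A,G_{A^c},Y$ with independent errors.

Let $\omega_S$ and $\omega_Y$ be the coefficient vectors in the population regressions of $S$ and $Y$ on $G_A$. Call the residuals $u$ and $e$, and let $\Psi$ be their $2\times2$ covariance matrix. With $B=\{S,Y\}\cup A^c$ and coordinate vectors $\mathbf e_v$,
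$$
\beta_A=\frac{\Sigma_{SY}}{\Sigma_{SS}}-\frac{\Psi_{SY}}{\Psi_{SS}},
\qquad
\omega_v=-K_{AB}(K_{BB})^{-1}\mathbf e_v\quad(v=S,Y). \tag{1}
$$
The first identity is the total effect minus the direct effect. Also define
$$
\epsilon_{2A}=E_A^\top\alpha_{0A},\qquad \Gamma_A=\Psi_{SS}^{-1}-\Sigma_{SS}^{-1},\qquad
V_A=\operatorname{var}(\epsilon_{1A})\Gamma_A+\operatorname{var}(\epsilon_{2A})\Sigma_{SS}^{-1}.
$$
Here $V_A$ is the asymptotic variance in Theorem 2 of Zhou et al. (2019).

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\|\cdot\|_{L_1}$ for the largest absolute column sum.

### 2.2 Intuitions

When $A$ contains every gene, $B=\{S,Y\}$ and (1) shows that $\omega_v$ is sparse. Otherwise $\omega_v$ involves the inverse of a large matrix, and it can be nonzero on every member of $A$ that is connected to $v$ through omitted genes.

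Two effects then compete. The genes farther than $k$ steps from $v$ contribute at most a multiple of $\theta^{2k}$ to $\|\omega_v\|^2$. About $d^k$ genes lie within $k$ steps, and estimating their coefficients costs $d^kn^{-1}\log p$. Both quantities can be made $o(n^{-1/2})$ precisely when $d\theta^2<1$.

This calculation does not give a lower bound. An omitted network usually leaves a trace in the correlations among the observed genes, which an estimator might exploit. We will construct a network that attains the slowest decay and the fastest growth simultaneously, while the genes it connects to the outcome stay exactly independent of one another.

If the other genes are measured, the edges of the network can be estimated directly. The dense vector $\omega_v$ can then be assembled from sparse pieces through (1).

### 2.3 Inference using only the gene set

Take $n$ even and split the sample in half. Let $\tau=L(n^{-1}\log p)^{1/2}$ for a constant $L$. On each half $I$, compute the lasso estimates
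$$
\hat\omega_v\in\arg\min_\omega\ \frac2n\sum_{i\in I}(Z_{iv}-G_{iA}^\top\omega)^2+4\tau\|\omega\|_1\qquad(v=S,Y). \tag{2}
$$
For each $i$, form $\hat u_i=S_i-G_{iA}^\top\hat\omega_S$ and $\hat e_i=Y_i-G_{iA}^\top\hat\omega_Y$, using the estimates from the half that does not contain $i$. The set-only estimator $\hat b$ is
$$
\frac{\sum_iS_iY_i}{\sum_iS_i^2}-\frac{\sum_i\hat u_i\hat e_i}{\sum_i\hat u_i^2}, \tag{3}
$$
truncated to $[-\log n,\log n]$.

### 2.4 Inference using the whole network

Let $\hat\Sigma$ be the second moment matrix of the $Z_i$ in one half. Let $\check K$ have columns
$$
\check k_j\in\arg\min_k\|k\|_1\quad\text{subject to}\quad\|\hat\Sigma k-\mathbf e_j\|_\infty\le\tau, \tag{4}
$$
and let $\hat K$ be a symmetric matrix minimizing $\|\hat K-\check K\|_{L_1}$. Replace (2) by
$$
\hat\omega_v=-\hat K_{AB}(\hat K_{BB})^{-1}\mathbf e_v, \tag{5}
$$
with $\hat\omega_v=0$ if this is undefined. The whole-network estimator $\tilde b$ is the resulting value of (3), with the same truncation.

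### 2.5 Connections to existing work

The estimators use familiar parts. Formula (3) is the difference estimator, used by Guo et al. (2023), with the cross-fitted residuals of Chernozhukov et al. (2018). Program (4) is due to Cai, Liu and Luo (2011), and the symmetrization to Yuan (2010). Spectral norm bounds of the kind we need appear in Sun and Zhang (2013). The geometric decay in Section 2.2 follows from the Chebyshev argument of Demko, Moss and Smith (1984).

The work closest to our set-only results is Bradic et al. (2019). They assume that regression vectors admit $m$-term approximations with error $m^{-\xi}$, and show that root-$n$ estimation of a coefficient requires $\xi>1/2$ for one of two such vectors. Once the approximation index of $\omega_v$ is identified, our upper bound is of this known type. Their lower bound ranges over a larger class and does not apply to marginals of sparse networks. Our contribution is to show that sparse networks attain this difficulty, with exactly the Chebyshev index. Work on latent variables in graphical models, such as Chandrasekaran, Parrilo and Willsky (2012), assumes few hidden variables, whereas most of our variables may be hidden.

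The work closest to our whole-network results is Ren et al. (2015). Their Theorem 4 gives error $O_P(n^{-1/2}+dn^{-1}\log p)$ when $B$ has bounded size. We show that $d$ must be replaced by $d^2$ when $A$ and $B$ are both large. Our proof uses moment matching, as in Lepski, Nemirovski and Spokoiny (1999), together with Lindeberg's replacement method.

## 3 Theoretical results

### 3.1 Set-only analysis

Throughout, $n\le p\le n^\nu$ for a fixed $\nu$. We make two assumptions on the whole network and none on the regressions within $A$.

**Assumption 1.** For a fixed $\theta\in(0,1)$, the eigenvalues of $K$ lie in $[(1-\theta)^2,(1+\theta)^2]$.

**Assumption 2.** For an integer $d\ge2$, which may depend on $n$, and every $k\ge1$, each vertex has at most $2(d+d^2+\dots+d^k)$ other vertices within distance $k$.

Up to a common rescaling of the variables, which leaves $\beta_A$ unchanged, Assumption 1 says that the condition number is at most $\kappa=\{(1+\theta)/(1-\theta)\}^2$. Assumption 2 holds whenever the maximum degree is at most $d+1$, and it implies that the maximum degree is at most $2d$. For fixed $d$, the two assumptions imply the sparsity conditions of Theorem 2 of Zhou et al. (2019) for the complete list of genes.

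Let $\mathcal P$ be the class of laws satisfying both assumptions. For a given set $A$, define
$$
R_{\rm set}=\inf_{\hat\beta}\sup_{\mathcal P}E|\hat\beta-\beta_A|,
$$
where $\hat\beta$ ranges over functions of $(S_i,Y_i,G_{iA})_{i\le n}$. Define $R_{\rm all}$ in the same way for functions of $(Z_i)_{i\le n}$. Put
$$
\zeta=\frac{\log\theta^{-2}}{\log d+\log\theta^{-2}}.
$$

Below, $\eta>0$ is fixed and $L$ is a fixed constant that is sufficiently large in terms of $\theta$. The positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $\theta,\nu,\eta,L$. All bounds are for sufficiently large $n$.

**Theorem 1.** *For every $A$ and every $d\ge2$,*
$$
\sup_{\mathcal P}E|\hat b-\beta_A|\le C\{n^{-1/2}+(n^{-1}\log p)^\zeta\}.
$$
*If $d\theta^2<1$, then $(n/V_A)^{1/2}(\hat b-\beta_A)\to N(0,1)$ along any sequence in $\mathcal P$ with $V_A$ bounded away from zero.*

The next theorem shows that neither the rate nor the threshold can be improved.

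**Theorem 2.** *Suppose that $p-|A|\ge n$.*

*(a) If $|A|\ge n^{2-2\zeta+\eta}$, then*
$$
R_{\rm set}\asymp n^{-1/2}+(n^{-1}\log p)^\zeta .
$$

*(b) If $|A|/n\to\infty$ and $d\theta^2\ge1$, then $R_{\rm set}\ge c\{n^{-1}\log(|A|/n)\}^{1/2}$.*

*In particular, for fixed $d$ and $|A|/n\to\infty$, we have $R_{\rm set}=O(n^{-1/2})$ if and only if $d\theta^2<1$.*

In terms of the condition number, the threshold is $\kappa<\{(d^{1/2}+1)/(d^{1/2}-1)\}^2$. The table gives some values. Root-$n$ inference requires $\zeta>1/2$.

| $d$ | Critical $\kappa$ | $\zeta$ at $\kappa=9$ | $\zeta$ at $\kappa=25$ | $\zeta$ at $\kappa=100$ |
|---|---|---|---|---|
| 2 | 33.97 | 0.67 | 0.54 | 0.37 |
| 4 | 9 | 0.50 | 0.37 | 0.22 |
| 9 | 4 | 0.39 | 0.27 | 0.15 |

The constants in part (a) do not depend on $d$. Hence, for $|A|\ge n^{2+\eta}$, uniformly consistent set-only estimation is possible if and only if $\log d=o(\log n)$.

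Above the threshold, the difficulty also produces false discoveries.

**Proposition 1.** *Under the conditions of Theorem 2(b), there are laws $P_n\in\mathcal P$ with the following properties.*

*(i) Under $P_n$, $n^{1/2}|\beta_A|\to\infty$ and $\Gamma_A\ge c$. All genes in $A$ but one are independent standard normals, independent of the exposure, the outcome and the remaining gene.*

*(ii) If a set-only test rejects with probability tending to one under $P_n$, then its largest rejection probability over $\{P\in\mathcal P:\beta_A=0\}$ also tends to one.*

Under $P_n$, the set follows a one-mediator model of the kind that existing sparse methods are designed to detect. In particular, Theorem 2 of Zhou et al. (2019) gives their Wald test power tending to one under $P_n$, so part (ii) applies to it. There is no conflict with that theorem, whose sparsity conditions fail within $A$ at the relevant null laws. Nor does this worst-case statement show that any particular finding is wrong.

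### 3.2 Whole-network analysis

The threshold in $\theta$ disappears when the other genes are used.

**Theorem 3.** *If $d^2\log p=o(n)$, then for every $A$,*
$$
\sup_{\mathcal P}E|\tilde b-\beta_A|\le C(n^{-1/2}+d^2n^{-1}\log p).
$$
*If $d^2\log p=o(n^{1/2})$, then $(n/V_A)^{1/2}(\tilde b-\beta_A)\to N(0,1)$ along any sequence in $\mathcal P$ with $V_A$ bounded away from zero.*

The factor $d^2$ comes from a spectral norm bound, which might seem wasteful for a single parameter. It is in fact necessary.

**Theorem 4.** *If $d\le n^{1/2-\eta}$, $|A|\ge d^4n^\eta$ and $p-|A|\ge n$, then*
$$
R_{\rm all}\asymp n^{-1/2}+d^2n^{-1}\log p .
$$
*The same holds when Assumption 2 is replaced by the condition that the maximum degree is at most $d$.*

Since $\mathcal P$ increases with $d$, the lower bound may be applied with $\min(d,\lfloor n^{1/4}\rfloor)$ in place of $d$. Thus, for $|A|\ge n^{1+\eta}$ and $p-|A|\ge n$, the parametric rate is attainable if and only if $d^2\log p=O(n^{1/2})$.

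To compare the two analyses, take $d=\lfloor n^{1/5}\rfloor$, $|A|=n^3$ and $p=2n^3$. No set-only estimator is uniformly consistent, while $\tilde b$ is asymptotically normal with the classical variance.

## 4 Implementation

The variance $V_A$ is a smooth function of $\Psi$ and of the covariance matrix of $(S,Y)$, because
$$
\operatorname{var}(\epsilon_{1A})=\Psi_{YY}-\Psi_{SY}^2/\Psi_{SS},\qquad
\operatorname{var}(\epsilon_{1A})+\operatorname{var}(\epsilon_{2A})=\Sigma_{YY}-\Sigma_{SY}^2/\Sigma_{SS}.
$$
Under the conditions for normality in Theorems 1 and 3, substituting the sample second moments of $(\hat u_i,\hat e_i)$ and $(S_i,Y_i)$ gives a consistent estimate. Wald intervals follow.

Neither estimator uses $d$. The linear programs defining $\hat K$ are solved once per half and do not depend on $A$. Each further gene set then needs only the linear systems in (5) and the sums in (3).

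## 5 Discussion

Network sparsity justifies analyzing a large gene set on its own only when $d\theta^2<1$. Expression studies usually measure the other genes as well, and our results give a reason to keep them in the analysis.

Two questions about the set-only problem remain open. For the class defined by maximum degree $\Delta\ge3$ alone, our theorems locate the threshold only within a factor of about two: root-$n$ inference is possible if $(\Delta-1)\theta^2<1$ and impossible if $\lfloor\Delta/2\rfloor\theta^2\ge1$. For sets that are much larger than $n$ but too small for Theorem 2(a), we have found the threshold but not the rate above it.

Our results are asymptotic and concern Gaussian data with one exposure. We have not studied finite-sample performance. As in Zhou et al. (2019), the normal approximations exclude the degenerate case $V_A\to0$, although the risk bounds cover it.

## Appendix: Proofs of theorems

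### A.1 Preliminaries

By Assumption 1, the eigenvalues of $\Sigma$ and $\Psi$ lie in $[c,C]$, and $|\beta_A|+\|\omega_v\|\le C$. We use three standard facts.

**(F1)** Consider two centered jointly Gaussian variables whose variances are bounded in terms of $\theta$. By Bernstein's inequality, for $L$ large, the average of $n/2$ independent copies of their product is within $\tau$ of its mean with probability at least $1-p^{-4}$.

**(F2)** Theorem 1 of Raskutti, Wainwright and Yu (2010) states the following. If $X$ has $n'$ independent $N(0,\Sigma')$ rows in $\mathbb R^p$, then with probability at least $1-Ce^{-cn'}$, for all $x$,
$$
\|Xx\|/\sqrt{n'}\ \ge\ \tfrac14\|\Sigma'^{1/2}x\|-9\{\max_j\Sigma'_{jj}\,(\log p)/n'\}^{1/2}\|x\|_1 .
$$

**(F3)** Suppose that $\beta_A=0$ under one prior on $\mathcal P$ and $|\beta_A|\ge r$ under another. If the two mixture laws of the data are within total variation distance $1/2$, the minimax risk is at least $r/8$. This is Le Cam's method: one error probability of the test $1\{|\hat\beta|\ge r/2\}$ must be at least $1/4$.

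**Lemma 1.** *Suppose that on each half, $\max_v\|\hat\omega_v-\omega_v\|^2\le r\le C$ with probability at least $1-C/p$. Then the truncated estimator (3) has mean absolute error at most $C(n^{-1/2}+r)$. If $r=o(n^{-1/2})$ and $V_A$ is bounded away from zero, its error multiplied by $(n/V_A)^{1/2}$ converges to $N(0,1)$.*

*Proof.* Condition on one half, on the stated event. Since $(u,e)$ is independent of $G_A$, the pairs $(\hat u_i,\hat e_i)$ in the other half are independent Gaussian vectors with covariance $\Psi+\Psi'$, where
$$
\Psi'_{vw}=(\hat\omega_v-\omega_v)^\top\Sigma_{AA}(\hat\omega_w-\omega_w)=O(r),\qquad\Psi'_{SS}\ge0 .
$$
Their second moment matrix is therefore within $C(n^{-1/2}+r)$ of $\Psi$ in expected norm. With probability $1-Ce^{-cn}$, both denominators in (3) exceed $cn$. The exceptional events contribute at most $C(\log n)/n$ to the risk, because of the truncation. The risk bound now follows from (1).

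Replacing $(\hat u_i,\hat e_i)$ by $(u_i,e_i)$ changes each half-sample moment by a quantity with conditional mean $O(r)$ and conditional variance $O(r/n)$. If $r=o(n^{-1/2})$, the delta method shows that the error is $n^{-1}\sum_i\psi_i+o_P(n^{-1/2})$, where
$$
\psi=S\epsilon_{2A}/\Sigma_{SS}+\epsilon_{1A}(S/\Sigma_{SS}-u/\Psi_{SS}).
$$
Here $\epsilon_{1A}$ is independent of $(S,G_A)$, $\epsilon_{2A}$ is independent of $S$, and $E(Su)=\Psi_{SS}$. Thus $\psi$ has mean zero, variance $V_A$ and bounded fourth moment, so Lyapunov's theorem applies. ∎

### A.2 Proof of Theorem 1

Let $T_k$ be the Chebyshev polynomial of degree $k\ge0$, and put
$$
Q_k(x)=T_k\Big(\frac{1+\theta^2-x}{2\theta}\Big)\Big/\,T_k\Big(\frac{1+\theta^2}{2\theta}\Big).
$$
The denominator is $(\theta^k+\theta^{-k})/2$. Hence $Q_k(0)=1$ and $|Q_k|\le2\theta^k$ on $[(1-\theta)^2,(1+\theta)^2]$, an interval containing the spectrum of $K_{BB}$. The function $q_k(x)=\{1-Q_k(x)\}/x$ is a polynomial of degree less than $k$. Define
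$$
\bar\omega=-K_{AB}\,q_k(K_{BB})\,\mathbf e_v .
$$
This vector is supported within distance $k$ of $v$, so its number $m$ of nonzero entries is at most $4d^k$. Moreover,
$$
\|\bar\omega-\omega_v\|=\|K_{AB}(K_{BB})^{-1}Q_k(K_{BB})\mathbf e_v\|\le C\theta^k .
$$

Choose the largest $k\ge0$ with $(d\theta^{-2})^k\le n/\log p$. Then
$$
y^2:=m\tau^2\le C\theta^{2k},\qquad \theta^{2k}\le\theta^{-2}(n^{-1}\log p)^\zeta . \tag{6}
$$

Write $\|x\|_n^2=x^\top\hat\Sigma_{AA}x$, $h=\hat\omega_v-\bar\omega$ and $\rho=\|\bar\omega-\omega_v\|_n$. A chi-squared bound gives $\rho\le C\theta^k$ with probability $1-e^{-cn}$. By (F1), with probability $1-C/p$, the half-sample covariances between the true residual and the genes in $A$ are all at most $\tau$ in absolute value. Comparing the objective (2) at $\hat\omega_v$ and $\bar\omega$ gives
$$
\|\hat\omega_v-\omega_v\|_n^2\le\rho^2+2\tau\|h\|_1+4\tau(\|\bar\omega\|_1-\|\hat\omega_v\|_1).
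$$
Since $\|\bar\omega\|_1-\|\hat\omega_v\|_1\le2m^{1/2}\|h\|-\|h\|_1$, we obtain
$$
\|\hat\omega_v-\omega_v\|_n^2+2\tau\|h\|_1\le\rho^2+8y\|h\| .
$$
Combining this with (F2),
$$
\|h\|\le C(\|h\|_n+\tau\|h\|_1)\le C\{\rho+(y\|h\|)^{1/2}+\rho^2+y\|h\|\}.
$$
If $y$ is below a small constant $c_0$, this yields $\|h\|\le C(\rho+\rho^2+y)\le C\theta^k$. If $y>c_0$, the same argument with $\bar\omega=0$ and $m=0$ gives $\|\hat\omega_v-\omega_v\|\le C$, and (6) gives $\theta^k\ge c$.

In both cases $\|\hat\omega_v-\omega_v\|^2\le C(n^{-1}\log p)^\zeta$. Lemma 1 completes the proof, since $\zeta>1/2$ exactly when $d\theta^2<1$. ∎

### A.3 Proof of Theorem 3

Every coordinate of $Z$ and of $KZ$ has bounded variance. By (F1), with probability $1-C/p$,
$$
\|\hat\Sigma-\Sigma\|_\infty\le\tau,\qquad\|\hat\Sigma K-I\|_\infty\le\tau .
$$
On this event the column $k_j$ of $K$ is feasible in (4). It has at most $2d+1$ nonzero entries, so $h=\check k_j-k_j$ satisfies $\|h\|_1\le2(2d+1)^{1/2}\|h\|$. Also $\|\hat\Sigma h\|_\infty\le2\tau$. Therefore
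$$
c\,d^{-1}\|h\|_1^2\le h^\top\Sigma h\le2\tau\|h\|_1+\tau\|h\|_1^2 .
$$
Since $d\tau\to0$, we get $\|h\|_1\le Cd\tau$. As $K$ and $\hat K$ are symmetric,
$$
\|\hat K-K\|\le\|\hat K-K\|_{L_1}\le2\|\check K-K\|_{L_1}\le Cd\tau .
$$
Hence, simultaneously for all $A$, the matrix $\hat K_{BB}$ has a bounded inverse and $\|\hat\omega_v-\omega_v\|\le Cd\tau$. Apply Lemma 1. ∎

### A.4 A family of networks

Both lower bounds use the following construction. Assume that $1\in A$, and write $A'=A\setminus\{1\}$. All the variables $\xi_v$ below are independent standard normals. The order in which variables are generated is only a device for specifying a Gaussian law.

**The tree.** Fix integers $h\ge2$, $k\ge1$ and $1\le m\le h^k$, and numbers $0<\vartheta\le\theta$ and $0<g\le\vartheta^k$. Start with $m$ leaves. Divide each level into as few groups of size at most $h$ as possible, and give each group a parent. After $k$ steps this produces a rooted tree with at most $m+k$ internal vertices.

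Identify the root with $Y$, and the other internal vertices with genes in $A^c$. The leaves are also genes, and we call their vector $H$. If $m_v$ is the number of leaves at or below $v$, set, for internal $v$,
$$
Z_v=\vartheta\sum_{w\text{ child of }v}(m_w/m_v)^{1/2}Z_w+\xi_v,
$$
except that the coefficients of the leaves are further multiplied by $g/\vartheta^k$. Then
$$
Y=g\,m^{-1/2}\mathbf 1^\top H+\xi^*,\qquad s^2:=\operatorname{var}(\xi^*)=\sum_{l=0}^{k-1}\vartheta^{2l}\in[1,C], \tag{7}
$$
where $\xi^*$ is a linear combination of the errors at the internal vertices.

**The exposure.** With $a=\theta/4$ and a parameter $t\in[0,a]$, set
$$
G_1=tY+\xi_1,\qquad S=a(Y+G_1)+\xi_S .
$$
Unless stated otherwise, every remaining gene, including each leaf, is $Z_v=\xi_v$.

**The spectrum.** Write the system as $Z=UZ+\xi$, so that $K=(I-U)^\top(I-U)$. The rows of $U$ for internal vertices have disjoint supports and norm at most $\vartheta$. The rows for $G_1$ and $S$ use other columns and have joint Frobenius norm at most $\sqrt3a<\theta/2$. Hence
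$$
\|U\|\le\max(\vartheta,\theta/2). \tag{8}
$$
The singular values of $I-U$ therefore lie in $[1-\theta,1+\theta]$, and Assumption 1 holds.

**The graph.** The network is contained in a union of cliques: $\{S,Y,1\}$, and each internal vertex together with its children. Each clique has at most $h+1$ vertices, and each vertex lies in at most two cliques. A shortest path in this union never uses the same clique twice in succession. It has at most $2h$ choices at its first step and at most $h$ at each later step. Thus Assumption 2 holds when $h\le d$.

**The indirect effect.** Let $x=1/\operatorname{var}(Y)$ and $x'=1/\operatorname{var}(Y\mid G_{A'})$, both of which lie in $[c,1]$. Since $\operatorname{var}(Y\mid G_A)=(x'+t^2)^{-1}$, identity (1) gives
$$
\beta_A=\frac{a(1+t)}{a^2(1+t)^2+(1+a^2)x}-\frac a{a^2+t^2+x'} .
$$
Over a common denominator, $\beta_A$ equals a factor in $[c,C]$ times
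$$
F=(t-a^2)\{t(1+t)+x\}+(1+t)(x'-x). \tag{9}
$$
This calculation uses only that $(\xi_1,\xi_S)$ is independent of the Gaussian vector $(Y,G_{A'})$.

**The parametric bound.** Omit the tree and let $Y=\xi_Y$, so that $x=x'=1$ and the maximum degree is at most two. The choices $t=a^2$ and $t=a^2+n^{-1/2}$ give $\beta_A=0$ and $\beta_A\ge cn^{-1/2}$, respectively. The Kullback–Leibler divergence between the two samples is $1/2$. By Pinsker's inequality and (F3),
$$
R_{\rm set}\ge R_{\rm all}\ge cn^{-1/2}. \tag{10}
$$

### A.5 Proofs of Theorem 2 and Proposition 1

Let $m\le n/3$ be a positive integer with $m^2/|A|\to0$. Use Section A.4 with $h=d$, $\vartheta=\theta$, and the least $k\ge1$ such that $d^k\ge m$. The tree has at most $3m\le n$ vertices, so there are enough genes in $A^c$.

Put $\mu=\log\theta^{-2}/\log d=\zeta/(1-\zeta)$. Since $d^{k-1}\le m$, we have $\theta^{2k}\ge\theta^2m^{-\mu}$. We may therefore choose
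$$
g^2=\frac{a^2}2\min\Big\{m^{-\mu},\ \frac mn\log\frac{|A|}{m^2}\Big\}. \tag{11}
$$

Let $P_*$ be the law with all leaves in $A^c$. For an $m$-element set $T\subseteq A'$, let $P_T$ be the law with leaves $T$. All these laws belong to $\mathcal P$.

**Separation.** By (7), $x=(s^2+g^2)^{-1}$ under all these laws. We have $x'=x$ under $P_*$, and $x'=s^{-2}$ under $P_T$.

Under $P_T$, the quantity (9) is positive at $t=a^2$. At $t=0$ it equals $x(g^2/s^2-a^2)<0$. Fix a zero $t\in(0,a^2)$, which does not depend on $T$, and use it in all the laws. Then
$$
\beta_A(P_T)=0\ \text{ for every }T,\qquad|\beta_A(P_*)|\ge c\{s^{-2}-(s^2+g^2)^{-1}\}\ge cg^2 . \tag{12}
$$

**Indistinguishability.** This step is a standard second moment calculation, as in Ren et al. (2015). Take $m$ disjoint blocks in $A'$, each of size $q=\lfloor|A'|/m\rfloor$. Form $T$ by drawing one gene uniformly and independently from each block.

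The conditional law of $(S,G_1)$ given $(Y,G_{A'})$ is the same under all the laws. It therefore suffices to compare the laws of $(x^{1/2}Y,G_{A'})$. This vector has covariance $I$ under $P_*$ and covariance $I+\Delta_T$ under $P_T$, where
$$
\Delta_T=\rho\,m^{-1/2}(\mathbf e_Y\mathbf 1_T^\top+\mathbf 1_T\mathbf e_Y^\top),\qquad\rho^2=g^2x\le g^2\le1/2 .
$$
For the one-observation densities, Gaussian integration gives
$$
\int\frac{f_Tf_{T'}}{f_*}=\det(I-\Delta_T\Delta_{T'})^{-1/2}=\Big(1-\frac{\rho^2|T\cap T'|}m\Big)^{-1}.
$$
For independent draws, $|T\cap T'|$ is binomial with parameters $m$ and $1/q$. Also $(1-z)^{-1}\le e^{2z}$ for $0\le z\le1/2$. Hence the chi-squared divergence of the $n$-sample mixture from $P_*^n$, on the observed coordinates, satisfies
$$
1+\chi^2\le E\exp\Big(\frac{2ng^2|T\cap T'|}m\Big)\le\exp\Big(\frac mq\,e^{2ng^2/m}\Big)\le\exp\big\{C(m^2/|A|)^{1/2}\big\}\to1 .
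$$
The last inequality uses (11) and $a^2\le1/2$. The total variation distance thus tends to zero, and (12) and (F3) give $R_{\rm set}\ge cg^2$.

**Part (a).** Take $m=\lceil(n/\log p)^{1-\zeta}\rceil$. Then $|A|/m^2\ge n^\eta/4$, so $\log(|A|/m^2)\ge c\log p$. Since $\mu\le C$ uniformly in $d$, both terms in the minimum in (11) are at least $c(n^{-1}\log p)^\zeta$. Together with (10) and Theorem 1, this proves (a).

**Part (b).** Here $\mu\le1$. Let $\ell=\log(|A|/n)$, so that $\ell\to\infty$ and $\ell\le\nu\log n$. Take $m=\lceil(n/\ell)^{1/2}\rceil\le n^{1/2}$. Then
$$
g^2\ge c\min(m^{-1},m\ell/n)\ge c(\ell/n)^{1/2}.
$$

**Proposition 1.** Let $P_n$ be the law $P_*$ from part (b). Property (i) follows from the construction, from (12), and from $\operatorname{cov}(S,G_1)\ge a$. A test that rejects with probability tending to one under $P_*$ does so under the mixture of the $P_T$. It therefore does so under some sequence of laws $P_T$, each of which has $\beta_A=0$. ∎

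### A.6 Proof of Theorem 4

The upper bound is Theorem 3. For the lower bound, the leaves will lie outside $A$ and be joined to genes in $A$ by many weak edges. Adding such edges while preserving the law of the leaves would give each leaf about $d^2$ new neighbors. The next lemma lets us cancel these unwanted edges without a detectable change.

**Lemma 2.** *For each integer $J\ge1$ there is $c_J\in(0,1]$ with the following property. Let $0<\rho\le1/2$ and $\phi>0$. For each $w\in[0,c_J\rho\phi]$ there is a random variable $D_w\in[0,\phi]$ such that $P(D_w\ne0)\le2\rho$, and the first $J$ moments of $D_w-w$ do not depend on $w$.*

*Proof.* By scaling, take $\phi=1$. Let $\ell_0,\dots,\ell_J$ be the Lagrange polynomials for the nodes $0,1/J,\dots,1$. Let $D_0$ have mass $\rho/J$ at each nonzero node and mass $1-\rho$ at zero. Define $\pi_j(w)=E\,\ell_j(D_0+w)$.

These numbers sum to one, and $\pi_j(0)=P(D_0=j/J)$. For $c_J$ small enough, $|\pi_j(w)-\pi_j(0)|\le\rho/J$. They therefore define a distribution on the nodes with mass at most $2\rho$ away from zero. If $D_w$ has this distribution, interpolation gives $Ef(D_w)=Ef(D_0+w)$ for every polynomial $f$ of degree at most $J$. ∎

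If $d<n^{1/8}$, the bound (10) suffices. Assume from now on that $n^{1/8}\le d\le n^{1/2-\eta}$, and set
$$
\lambda=\eta/4,\quad J=\lceil3/\lambda\rceil,\quad h=\lfloor d/8\rfloor,\quad b=\lceil dn^\lambda\rceil,\quad m=hb,\quad\delta^2=\frac{\lambda\log n}{2n},\quad\phi=n^{-1/2-\lambda}.
$$
These choices imply
$$
m\le d^2n^\lambda=o(n),\quad m\le h^9,\quad h/b\le n^{-\lambda},\quad h\delta+h\phi+m\delta^2\to0,\quad\delta^2=o(\phi/b). \tag{13}
$$

Use Section A.4 with $k=9$, $\vartheta=\theta/2$, $g=\vartheta^9$, $t=a^2$, and $m$ leaves in $A^c$. Make two changes:
$$
H\sim N\{0,(I+W)^{-1}\},\qquad G_{A'}=\delta M^\top H+\xi_{A'} .
$$
Here $H$ is independent of the errors at the other vertices, $W$ is symmetric with zero diagonal, and $M$ is a zero-one matrix.

**Step 1: the priors.** Divide the leaves into $h$ groups of size $b$. Take $m$ disjoint blocks in $A'$, each of size $q=\lfloor|A'|/m\rfloor$.

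Under the prior $\Pi_1$, choose one active gene uniformly from each block. Its column of $M$ has a single one in each group of leaves, in a uniformly chosen position. All other columns are zero, and all these choices are independent.

Call $M$ regular if its row sums are at most $2h$ and the off-diagonal entries of $MM^\top$ are at most $J$. A row sum is binomial with mean $h$. An off-diagonal entry is either zero or binomial with mean $h/b$. Thus $M$ fails to be regular with probability at most $me^{-h/3}+m^2n^{-\lambda J}\to0$.

Put $w_{ij}=\delta^2(MM^\top)_{ij}$ if $M$ is regular, and $w_{ij}=0$ otherwise. By (13), Lemma 2 applies with $\rho=1/b$. Given $M$, draw $D_{ij}=D_{ji}$ with the law of $D_{w_{ij}}$, independently for $i<j$, and set
$$
W_{ij}=D_{ij}-w_{ij}\qquad(i\neq j).
$$
Under the prior $\Pi_0$, take $M=0$ and generate $W$ in the same way, with all $w_{ij}=0$. Under either prior, reset $W$ to zero if $\|W\|_{L_1}>1/2$, so that the law is always defined.

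Except with probability at most $me^{-2h/3}$, each row of $D$ has at most $4h$ nonzero entries. In that case
$$
\|W\|_{L_1}\le4h\phi+mJ\delta^2\to0, \tag{14}
$$
and no reset occurs. Call a draw good if this row condition holds and $M$ is regular.

**Step 2: good draws belong to $\mathcal P$.** The precision matrix is now $(I-U)^\top\operatorname{diag}(I+W,I)(I-U)$, where $U$ includes the block $\delta M^\top$. The row and column sums of $M$ give $\|M\|\le\sqrt2h$. By (8) and (13), $\|U\|\le\theta/2+o(1)$. With (14), this gives Assumption 1.

Apart from the terms contributed by the tree, the entry of $K$ between distinct leaves is $W_{ij}+\delta^2(MM^\top)_{ij}=D_{ij}$. A leaf therefore has at most $h$ neighbors from the tree, $2h$ from $M$ and $4h$ from $D$. Every other vertex has at most $2h$ neighbors. The maximum degree is at most $7h\le d$, which also gives Assumption 2.

**Step 3: separation.** Under $\Pi_0$, $G_{A'}$ is independent of $Y$. Hence $x'=x$, and $\beta_A=0$ by (9).

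Under $\Pi_1$, let $v=m^{-1/2}\mathbf 1$, so that $\|M^\top v\|=h$. For a good draw, (7) and (14) give
$$
\|\operatorname{cov}(G_{A'},Y)\|=g\delta\,\|M^\top(I+W)^{-1}v\|=g\delta h\{1+o(1)\}.
$$
Since $\|\Sigma\|\le C$ and $g$ is a constant, $\operatorname{var}(Y)-\operatorname{var}(Y\mid G_{A'})\ge c\delta^2h^2$. By (9),
$$
\beta_A\ge c\,d^2n^{-1}\log p . \tag{15}
$$

Let $Q_0$ and $Q_1$ be the mixture laws of the full sample under the two priors. Let $Q'$ be the mixture law when $M$ is drawn from $\Pi_1$ and $W$ is drawn independently from $\Pi_0$. We compare both $Q_1$ and $Q_0$ with $Q'$. Write $\mathbf H$ for the $n\times m$ data matrix of the leaves.

**Step 4: $Q_1$ is close to $Q'$.** Fix $M$. Given $\mathbf H$, the law of the remaining data does not involve $W$. It is therefore enough to compare the two mixture laws of $\mathbf H$.

Change the laws of the entries $W_{ij}$, $i<j$, one at a time, from that of $D_{w_{ij}}-w_{ij}$ to that of $D_0$. At a given step, let $W_0$ be the current matrix before any reset, with the pair $(i,j)$ set to zero. The argument for (14) applies to every such hybrid, so $\|W_0\|_{L_1}\le1/4$ except with probability at most $me^{-2h/3}$.

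On this event, the density of $\mathbf H$ when the pair has value $z\in[-\phi,\phi]$ is
$$
f_z(\mathbf H)=f_0(\mathbf H)\prod_{l=1}^2(1+zs_l)^{n/2}\exp\Big(-z\sum_{r=1}^n\mathbf H_{ri}\mathbf H_{rj}\Big).
$$
Here $s_1,s_2\in[-2,2]$ are the nonzero eigenvalues of $(I+W_0)^{-1}(\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top)$. This expression is analytic for complex $|z|<1/2$. For $|z|\le n^{-1/2}$, comparison with the probability density $f_{\operatorname{Re}z}$ gives
$$
\int|f_z|=\prod_{l=1}^2\Big\{1+\frac{s_l^2(\operatorname{Im}z)^2}{(1+s_l\operatorname{Re}z)^2}\Big\}^{n/4}\le C .
$$
By Cauchy's formula, $f_z=\sum_{l\ge0}z^l\varphi_l$ with $\int|\varphi_l|\le Cn^{l/2}$.

The two laws of $z$ are supported in $[-\phi,\phi]$ and share their first $J$ moments. The corresponding mixtures of $f_z$ thus differ in $L^1$ by at most $C\sum_{l>J}(n^{1/2}\phi)^l\le Cn^{-3}$. Summing over pairs and averaging over $M$,
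$$
\operatorname{TV}(Q_1,Q')\le m^2(Cn^{-3}+me^{-2h/3})\to0 .
$$

**Step 5: $Q'$ is close to $Q_0$.** The matrix $W$ has the same law in these two mixtures, so fix it. Then $\Lambda=(I+W)^{-1}$ satisfies $\|\Lambda\|_{L_1}\le2$. The two laws differ only in the conditional distribution of the genes in $A'$ given $\mathbf H$, under which the $m$ blocks are independent.

The likelihood ratio for one block is the average, over its $q$ genes $j$, of
$$
E_\iota\exp\big(\delta\,\mathbf G_j^\top\mathbf H\iota-\delta^2\|\mathbf H\iota\|^2/2\big).
$$
Here $\mathbf G_j$ is the data column of gene $j$, and $\iota$ has the law of an active column of $M$. Under $Q_0$, given $\mathbf H$, these $q$ terms are independent with mean one. Their second moment is $E_{\iota,\iota'}\exp(\delta^2\iota^\top\mathbf H^\top\mathbf H\iota')$, where $\iota'$ is an independent copy of $\iota$.

Kullback–Leibler divergence adds over the blocks and is at most the chi-squared divergence. Given $W$, it is therefore at most
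$$
\frac mq\,E_{\iota,\iota'}E_{\mathbf H}\exp(\delta^2\iota^\top\mathbf H^\top\mathbf H\iota'). \tag{16}
$$
The Gaussian variables $\iota^\top H$ and $\iota'^\top H$ have variance at most $2h$, and $\delta^2h\to0$. The sub-exponential moment bound for their product gives
$$
E_{\mathbf H}\exp(\delta^2\iota^\top\mathbf H^\top\mathbf H\iota')\le\exp(n\delta^2\iota^\top\Lambda\iota'+Cn\delta^4h^2)\le2\exp(n\delta^2\iota^\top\Lambda\iota'),
$$
because $n\delta^4h^2\le Cn^{-2\eta}\log^2n\to0$.

Fix $\iota$ and put $y=\Lambda\iota$. Then $\|y\|_\infty\le2$ and $\|y\|_1\le2h$. Since $e^{2n\delta^2}=n^\lambda$, convexity gives $e^{n\delta^2y_i}\le1+n^\lambda|y_i|/2$. The positions of $\iota'$ in the $h$ groups are independent, so
$$
E_{\iota'}\exp(n\delta^2y^\top\iota')\le\exp\Big(\frac{n^\lambda\|y\|_1}{2b}\Big)\le\exp(n^\lambda h/b)\le\exp(1).
$$
Consequently (16) is at most $Cm^2/|A|\le Cn^{2\lambda-\eta}\to0$, uniformly in $W$. Pinsker's inequality gives $\operatorname{TV}(Q',Q_0)\to0$.

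**Step 6: conclusion.** Steps 4 and 5 give $\operatorname{TV}(Q_0,Q_1)\to0$. Conditioning each prior on a good draw changes its mixture by $o(1)$ in total variation. By Step 2, the conditioned priors are supported on laws in $\mathcal P$ of maximum degree at most $d$. By (15) and (F3), $R_{\rm all}\ge cd^2n^{-1}\log p$. Together with (10), this proves both assertions of the theorem. ∎
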